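# On the computational complexity of learning monotone triangular transport maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to build a monotone triangular transport map is to expand a function in $m$ basis elements and pass it through an integral rectifier. The resulting likelihood has no spurious local minima over an infinite-dimensional function space, but this does not say whether the $m$-term model can be learned efficiently. We show that its likelihood can have arbitrarily bad local minima, even for a bivariate Gaussian target. We then replace the likelihood gradient by a reweighted vector field of the same cost and obtain a polynomial-time algorithm for any basis, in any dimension, on unbounded domains. Up to logarithms, its squared Hellinger error is $(\chi^2+m/n)/\alpha$. Here $n$ is the sample size, $\chi^2$ is the approximation error of the model, and $\alpha$ is a lower bound on the conditional mass on either side of the rectifier's base point. If learning parity with noise is hard, no efficient algorithm improves the factor $m/\alpha$ by any power, although the hard instances can be learned at rate $m/n$ with unlimited computation.

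**Keywords:** Knothe–Rosenblatt rearrangement, normalizing flows, estimating equations, cutting-plane methods, statistical–computational gaps.

## 1 Introduction

A probability density $\pi$ on $\mathbb R^d$ can be described by a map $S$ that pushes it forward to the standard normal density $\eta$. The Knothe–Rosenblatt (KR) rearrangement is the map of this kind whose $k$-th component depends only on $x_1,\dots,x_k$ and increases in $x_k$. Its components encode the conditionals of $\pi$, which makes it useful for density estimation, conditional sampling and likelihood-free inference.

Baptista, Marzouk and Zahm [1] enforce monotonicity by writing each component as

$$S_k(\boldsymbol x_{\le k})=f(\boldsymbol x_{<k},0)+\int_0^{x_k}g\big(\partial_kf(\boldsymbol x_{<k},t)\big)\,dt,\tag{1}$$

where $g$ is a positive function such as the soft-plus and $f$ is unconstrained. The same construction underlies unconstrained monotonic neural networks [23]. It is shown in [1, Theorem 7] that a local minimizer of the population objective over a weighted Sobolev space is a global minimizer, provided that $\partial_kf$ is bounded below. This result continues to guide the choice of parameterization [7].

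In computations, however, $f$ lies in the span of $m$ polynomials or wavelets. The proof in [1] follows paths that leave this span. Existing statistical guarantees for triangular maps [10, 14, 22] concern global maximizers of the likelihood on bounded domains and do not bound the cost of finding them. The closest algorithmic result that we know is due to Shah, Deshpande and Goyal [20], who train wide integrated networks on compactly supported targets. They obtain a convex problem by replacing the Gaussian reference with an exponential one. Convexity can also be had by making $S_k$ linear in its coefficients [9], but then the monotonicity constraint returns. Known hardness results for generative models, such as [6], concern other classes of maps.

This paper determines the cost of learning the model (1) itself. The answer depends on the conditional probability that $X_k$ falls on the less likely side of the base point $x_k=0$. We call this the *anchor mass* $\alpha$. Our contributions are as follows.

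- The absence of spurious minima does not survive discretization (Proposition 1).
- A reweighting of the likelihood gradient by Gaussian hazard rates satisfies, globally, the exponential inequality that the gradient of a convex negative log-likelihood satisfies (Theorem 2).
- This gives a polynomial-time estimator with squared Hellinger error $\widetilde O\big((\chi^2+m/n)/\alpha\big)$ (Theorem 3). It needs no smoothness of the target and no conditioning of the basis. A stochastic iteration also converges from every initial point when the model is correct (Theorem 5).
- Under a standard cryptographic assumption, the factor $m/\alpha$ is optimal for efficient algorithms up to subpolynomial terms (Theorem 6).

The idea of replacing a gradient by a better vector field comes from the literature on generalized linear models [12, 13]. There, the monotonicity of a scalar link supplies the needed sign. Our field is a weighted martingale residual, of the kind used for transformation models in survival analysis [5]. What is new is the choice of weights and the global inequality that they yield for the nonlocal operator (1).

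Section 2 sets up the problem. Section 3 introduces the vector field, Section 4 presents the algorithms, and Section 5 gives the lower bound. Proofs are collected in the appendix.

## 2 Rectified maps over a finite basis

The components of a triangular map can be learned separately. We therefore fix $k$ and write $(y,x)=(\boldsymbol x_{<k},x_k)$. The data are i.i.d. copies of $(Y,X)$, where $X$ has conditional density $\pi(x|y)$. We denote the standard normal density and distribution function on $\mathbb R$ by $\varphi$ and $\Phi$, and set $\bar\Phi=1-\Phi$. The letters $c,C$ denote positive absolute constants.

### 2.1 The representation

Let $\psi=(\psi_1,\dots,\psi_m)$ be measurable functions of $(y,x)$ that are locally Lipschitz in $x$. For $\theta\in\mathbb R^m$ define

$$a_\theta(y)=\langle\theta,\psi(y,0)\rangle,\qquad h_\theta(y,x)=\langle\theta,\partial_x\psi(y,x)\rangle .$$

The rectified map and its pullback density are

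$$S_\theta(y,x)=a_\theta(y)+\int_0^xg(h_\theta(y,t))\,dt,\qquad q_\theta(x|y)=\varphi(S_\theta(y,x))\,\partial_xS_\theta(y,x).$$

Throughout, $g:\mathbb R\to(0,\infty)$ is a $C^1$ increasing bijection that is **convex and log-concave**, with $g'\le1$ and $(\log g)'\le1$. Both choices recommended in [1] qualify: the soft-plus $\log(1+e^\xi)$ and the shifted exponential linear unit.

If $S_\theta(y,\cdot)$ is not onto $\mathbb R$, then $q_\theta(\cdot|y)$ has mass less than one. We allow this and measure errors by

$$H_y^2(q,q')=1-\int\sqrt{q(x|y)q'(x|y)}\,dx,\qquad H^2(q,q')=\mathbb E\,H_Y^2(q,q').$$

This is the squared Hellinger distance after the missing mass of each density is placed on an atom of its own. In particular, $H$ satisfies the triangle inequality, and $2H_y^2\ge\int(\sqrt q-\sqrt{q'})^2dx$. It also controls the map. Since total variation is at most $\sqrt2H_y$,

$$\sup_x\big|\Phi(S_\theta(y,x))-\Phi(S_{\mathrm{KR},k}(y,x))\big|\le\sqrt2\,H_y(\pi,q_\theta).$$

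The **anchor mass** of the target is

$$\alpha(y)=\min\big\{\mathbb P(X\le0\mid Y=y),\ \mathbb P(X>0\mid Y=y)\big\}.$$

Recovery of the KR map in [1] assumes $c_1\eta\le\pi\le c_2\eta$. That assumption implies $\alpha(y)\ge c_1/(2c_2)$. A lower bound on $\alpha(y)$ is much weaker, since it says nothing about tails or supports.

We measure the size of the basis by

$$B(y,x)=1+\|\psi(y,0)\|+\|\partial_x\psi(y,x)\|+\Big|\int_0^x\|\partial_x\psi(y,t)\|\,dt\Big| .$$

For a polynomial basis, $\mathbb EB(Y,X)<\infty$ is a moment condition.

### 2.2 Spurious local minima

The population objective of [1] is $\mathcal L(\theta)=\mathbb E[\tfrac12S_\theta^2-\log\partial_xS_\theta]$. It equals the conditional Kullback–Leibler (KL) divergence up to a constant.

**Proposition 1.** *Let $g$ be the soft-plus, $k=2$ and $\psi=(1,y,x,xy)$. For every $D>0$ there is a bivariate Gaussian target with $\pi(\cdot|y)=q_{\theta^*}(\cdot|y)$ for some $\theta^*$, such that $\mathcal L$ has a local minimizer $\theta$ with $\mathcal L(\theta)-\mathcal L(\theta^*)\ge D$.*

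*Proof.* See Appendix A.1. ∎

The basis here is downward closed, the model is exact, and there is no sampling error. A general guarantee therefore cannot rest on reaching a local minimum of the likelihood objective.

## 3 A vector field that replaces the likelihood gradient

### 3.1 The hazard-weighted field

Let $r=\varphi/\bar\Phi$ be the Gaussian hazard rate, and let $\sigma=\operatorname{sign}(x)$. The gradient of the negative log-likelihood at one observation is $S_\theta\nabla_\theta S_\theta-\nabla_\theta\log\partial_xS_\theta$. We use instead

$$v_\theta(y,x)=\frac{r(\sigma a_\theta)}2\left(\sigma\,\nabla_\theta(a_\theta+S_\theta)-\frac{\nabla_\theta\log\partial_xS_\theta}{r(\sigma S_\theta)}\right).\tag{2}$$

It is assembled from the same derivatives and costs the same to evaluate.

To interpret (2), think of $X$ as first choosing a side of the origin and then moving outward until it stops. The term $\sigma r(\sigma a_\theta)\nabla a_\theta$ is the probit gradient for the choice of side. The remainder compares the observed stopping point with the model's stopping rate $r(\sigma S_\theta)g(h_\theta)$. In this comparison only the factor $g(h_\theta)$ is differentiated, and the residual is discounted by $r(\sigma a_\theta)/(2r(\sigma S_\theta))$.

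The function $r$ is increasing and satisfies $r(z)\le1+|z|$ (Appendix A.2). Since $\sigma S_\theta\ge\sigma a_\theta$, it follows that

$$\|v_\theta(y,x)\|\le(1+\|\theta\|)\,B(y,x)^2.\tag{3}$$

### 3.2 A global separation inequality

If $-\log q_\theta$ were convex, the inner product $W$ of its gradient with $\theta-\theta^\circ$ would be at least $\log(q_{\theta^\circ}/q_\theta)$. Then $e^{-W}$ would integrate to at most one against $q_{\theta^\circ}$. This is a linearized form of the central condition of [8]. The field (2) has the same property, with a quantitative margin.

**Theorem 2.** *Fix $y$ and any $\theta,\theta^\circ\in\mathbb R^m$. Let*

$$W(x)=\langle v_\theta(y,x),\theta-\theta^\circ\rangle,\qquad \Delta=1-\int e^{-W(x)/2}q_{\theta^\circ}(x|y)\,dx,\qquad\alpha^\circ=\Phi(-|a_{\theta^\circ}(y)|).$$

*Then $\int e^{-W}q_{\theta^\circ}\,dx\le1$ and $\Delta\ge0$. Moreover, for every $M\ge1$,*

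$$H_y^2(q_{\theta^\circ},q_\theta)\le C\left(\frac{M^3\Delta}{\alpha^\circ}+e^{-M^2/2}\right).\tag{4}$$

*Proof.* See Appendix A.3. ∎

The constant does not depend on the basis or on the size of the coefficients. Thus, whenever $q_\theta$ is inaccurate, a batch of observations gives a hyperplane that separates $\theta$ from the true parameter, with a failure probability that decays exponentially in the batch size.

## 4 Learning the map

### 4.1 A polynomial-time algorithm

Cutting-plane methods turn separating hyperplanes into learning algorithms [16]. We use Vaidya's method [21] in the following form.

> Given $0<\rho<R$, the method proposes points $\theta_1,\theta_2,\dots\in\mathbb R^m$ and receives a nonzero vector $w_t$ after each. After $K=O(m\log(4mR/\rho))$ rounds, the set $\{\theta\in[-2R,2R]^m:\langle w_t,\theta-\theta_t\rangle\le0\text{ for all }t\le K\}$ contains no ball of radius $\rho$. Each round takes $\operatorname{poly}(m)$ arithmetic operations.

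**Algorithm 1.** The input consists of $n$ observations, a scale $R\ge1$, and $\delta\in(0,1)$.

1. Set $\rho=(\delta/(3nR))^3$, take $K$ as above, and set $b=\lfloor n/(2K)\rfloor$. If $b=0$, return $0$.
2. Run Vaidya's method for $K$ rounds.
   - If $\|\theta_t\|>2R$, answer $w_t=\theta_t$.
   - Otherwise record $\theta_t$ as a candidate, and answer with the sum $w_t$ of $v_{\theta_t}$ over $b$ fresh observations. If the sum is zero, answer with any nonzero vector.
3. Add $0$ to the candidates, and call their densities $q_1,q_2,\dots$. Let $U_{jl}$ be the average of $(\sqrt{q_l}-\sqrt{q_j})/(\sqrt{q_l}+\sqrt{q_j})$ over the unused observations.
4. Return the candidate $\widehat\theta$ whose index $j$ minimizes $\max_lU_{jl}$.

Steps 3 and 4 are the $\rho$-estimator of Baraud and Birgé [2].

**Theorem 3.** *Let $\pi$ be any target with $\mathbb EB(Y,X)\le R$. Set*

$$\chi^2=\inf_{\|\theta\|\le R}\mathbb E\left[\frac{\pi(X|Y)}{q_\theta(X|Y)}\right]-1,\qquad L=\log\frac{3nmR}\delta .$$

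*With probability at least $1-\delta$, Algorithm 1 returns $\widehat\theta$ such that, for all $\alpha\in(0,\frac12]$,*

$$H^2(\pi,q_{\widehat\theta})\le C\,\mathbb P\big(\alpha(Y)<\alpha\big)+\frac{CL^{3/2}}\alpha\left(\chi^2+\frac{mL^2}n\right).\tag{5}$$

*The algorithm uses at most $n$ evaluations of $v_\theta$, $O(nmL)$ evaluations of $q_\theta$, and $n\cdot\operatorname{poly}(m,L)$ further arithmetic operations.*

*Proof.* See Appendix A.4. ∎

The algorithm does not need to know $\alpha$ or $\chi^2$, and $R$ enters only through its logarithm. If the model is exact and the anchor mass is bounded below, (5) is the parametric rate $m/n$ up to logarithms. If instead $\chi^2=O(m^{-2s})$ with $R$ polynomial in $m$, the choice $m\asymp n^{1/(2s+1)}$ gives the rate $n^{-2s/(2s+1)}$ up to logarithms.

The errors of the components add.

**Corollary 4.** *Apply Algorithm 1 with confidence parameter $\delta/d$ to each component of a density $\pi$ on $\mathbb R^d$, using $m_k$ basis functions for the $k$-th. Suppose that every component has $\mathbb EB\le R$ and anchor mass at least $\alpha$. Then, with probability at least $1-\delta$, the pullback density $\widehat S^\sharp\eta=\prod_kq_{\widehat\theta_k}$ satisfies*

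$$1-\int\sqrt{\pi\cdot\widehat S^\sharp\eta}\ \le\ \frac{CL^{3/2}}\alpha\sum_{k=1}^d\left(\chi_k^2+\frac{m_kL^2}n\right),\qquad L=\log\frac{3ndR\max_km_k}\delta .$$

*Proof.* See Appendix A.5. ∎

**Remark 1.** The base point may be any known function $t_0(y)$: apply the results to $X-t_0(Y)$. This changes the model class, and the anchor mass is then measured at $t_0(y)$. Any $t_0(y)$ between the conditional quartiles gives $\alpha\ge1/4$.

### 4.2 Stochastic approximation

The field (2) can also be substituted directly for a stochastic gradient:

$$\theta_{i+1}=\theta_i-\gamma_i\,v_{\theta_i}(Y_i,X_i).\tag{6}$$

**Theorem 5.** *Suppose that $\pi(\cdot|y)=q_{\theta^*}(\cdot|y)$ and $\mathbb EB(Y,X)^4<\infty$.*

*(i) If $\theta^*$ is the only such parameter, and the positive steps satisfy $\sum\gamma_i=\infty$ and $\sum\gamma_i^2<\infty$, then $\theta_i\to\theta^*$ almost surely from every initial point.*

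*(ii) Let $\|\theta^*\|\le R$, $G^2\ge\sup_{\|\theta\|\le R}\mathbb E\|v_\theta\|^2$ and $n\ge2$. Start (6) at $0$, take $\gamma_i=R/(G\sqrt n)$, and project onto the ball of radius $R$ after each step. Then, for all $\alpha\in(0,\frac12]$,*

$$\frac1n\sum_{i=1}^n\mathbb E\,H^2(\pi,q_{\theta_i})\le\mathbb P\big(\alpha(Y)<\alpha\big)+\frac{CRG(\log n)^{3/2}}{\alpha\sqrt n}+\frac Cn .$$

*Proof.* See Appendix A.6. ∎

In particular, (6) converges to the KR component even when it starts at the spurious minimizer of Proposition 1.

**Remark 2.** The proof of (ii) uses only a regret bound for linear losses. On an $\ell^1$ ball of radius $R$, entropic mirror descent [17] gives the same conclusion with $G^2$ replaced by $C\log(2m)\sup_\theta\mathbb E\|v_\theta\|_\infty^2$. For sparse expansions, the size of the dictionary then enters through $\log m$.

## 5 The anchor mass is a computational barrier

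The lower bound uses the standard assumption that learning parity with noise (LPN) is hard [3].

**Assumption (LPN).** There is a $\tau\in(0,\frac12)$ with the following property. Let $s$ be uniform in $\{0,1\}^\ell$. An example is a pair $(U,\langle s,U\rangle+E\bmod2)$, where $U$ is uniform in $\{0,1\}^\ell$ and $E\sim\operatorname{Bernoulli}(\tau)$ is independent. No randomized $\operatorname{poly}(\ell)$-time algorithm recovers $s$ from independent examples with probability at least $\frac12$ for all large $\ell$.

A *learner* receives a basis, numbers $R,\alpha,\varepsilon$, and $n$ observations. It is promised that $\pi(\cdot|y)=q_\theta(\cdot|y)$ with $\|\theta\|\le R$, that $\mathbb EB\le R$, and that $\alpha(y)\ge\alpha$ for all $y$. With probability at least $\frac23$ it must return a sampler for a conditional distribution $\widehat q$ with $H^2(\pi,\widehat q)\le\varepsilon$. The output need not be a transport map.

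The learner is *efficient* if it and its sampler run in time polynomial in $k,m,R,1/\alpha,1/\varepsilon$ and the description length of the basis. In the evaluation model of Theorem 3, Algorithm 1 is an efficient learner with $n=\widetilde O(m/(\alpha\varepsilon))$.

**Theorem 6.** *Let $g$ be the soft-plus and assume LPN. For any constants $\gamma\in(0,1)$ and $p>0$, there is no efficient learner with*

$$\text{(a)}\quad n\le\Big(\frac m\alpha\Big)^{1-\gamma}\Big(\frac{\log2R}\varepsilon\Big)^p,\qquad\text{and none with}\qquad\text{(b)}\quad n\le\Big(\frac1\alpha\Big)^{1-\gamma}\Big(\frac{mR}\varepsilon\Big)^p .$$

*With unlimited computation, the instances used in the proof can be learned from $O(m/\varepsilon)$ observations.*

*Proof.* See Appendix A.7. ∎

Part (a) shows that the product $m/\alpha$ in Theorem 3 has the right exponent. Part (b) shows that some condition on the anchor mass is unavoidable. The reason is that, when observations rarely fall near the origin, the integral in (1) crosses an unobserved region. That part of the integral acts as the hidden layer of a neural network, and such a layer can compute a parity.

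## 6 Conclusions

Over a finite basis, the likelihood of a rectified map can have bad local minima. Nevertheless, the map can be learned in polynomial time at nearly the parametric rate when the rectifier is anchored in the bulk of the conditional distributions. As the anchor moves into the tails, the sample size required by efficient algorithms grows like the inverse anchor mass. Several questions remain.

**Sharper risk bounds.** Inequality (5) compares Hellinger error with $\chi^2$ approximation error. We do not know whether KL approximation error suffices, and Theorem 6 does not determine the joint dependence on $\alpha$ and $\varepsilon$.

**Learning the anchor.** Remark 1 suggests estimating a conditional median first and integrating from it. An analysis that learns both together, with logarithmic dependence on scale, would be useful for strongly dependent variables.

**Numerical behavior.** Our operation counts treat the one-dimensional integrals in (1) and (2) as exact. We have not studied quadrature error or tested (2) within the greedy procedure of [1].

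## Appendix A Proofs

### A.1 Proof of Proposition 1

Let $Y,Z$ be independent standard normals and let $X=\kappa(1+bY)+Z$. The KR component $x-\kappa(1+by)$ lies in the model, and $\mathcal L(\theta^*)=\frac12$. Write $a(y)=\theta_1+\theta_2y$, $\theta_3=u-\log\kappa$ and $\theta_4=\tau$. With $G=g(u-\log\kappa+\tau Y)$,

$$\mathcal L=\tfrac12\mathbb E\big(a(Y)+\kappa(1+bY)G\big)^2+\tfrac12\mathbb EG^2-\mathbb E\log G .$$

The soft-plus satisfies $0\le e^\xi-g(\xi)\le e^{2\xi}$ and $|\log g(\xi)-\xi|\le e^\xi$. Hence, as $\kappa\to\infty$, $\mathcal L-\log\kappa$ converges locally uniformly in $(a,u,\tau)$ to

$$\mathcal L_\infty=\tfrac12\|a+e^uP_\tau\|_{L^2(\varphi)}^2+\tfrac12e^{2u}\varrho(\tau)-u .$$

Here $P_\tau$ is the projection of $(1+by)e^{\tau y}$ onto the affine functions, and $\varrho(\tau)$ is the squared norm of the residual. Applying $1+b\partial_\tau$ to the Hermite expansion $e^{\tau y}=e^{\tau^2/2}\sum_j\tau^j\mathrm{He}_j(y)/j!$ gives

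$$\varrho(\tau)=e^{\tau^2}\sum_{j\ge2}\frac{\tau^{2j-2}(\tau+b\tau^2+bj)^2}{j!}.$$

Thus $b^{-4}\varrho(bs)\to s^2(s+2)^2/2$ as $b\to0$. Fix $b>0$ so small that $\varrho(-2b)<\min\{\varrho(-3b),\varrho(-b)\}$.

On the slab $-3b\le\tau\le-b$ we have $\varrho>0$, so $\mathcal L_\infty$ has compact sublevel sets there. Its minimum over $(a,u)$ is $\frac12(1+\log\varrho(\tau))$. Consequently, there is a compact box on which the minimum of $\mathcal L_\infty$ is strictly below its minimum on the boundary. For large $\kappa$ the same holds for $\mathcal L$. This gives a local minimizer with value $\log\kappa+O(1)$. ∎

### A.2 Properties of the Gaussian hazard rate

Sampford [19] proved that $0<r'<1$ and $r''>0$. Since $(\log r)'(z)=r(z)-z$ is then decreasing, $r$ is also log-concave. From $r(0)=\sqrt{2/\pi}$ and $r'(0)=2/\pi$ we obtain

$$r(z)\le1+|z|,\qquad(\log r)'(z)\ge\frac1{2(1+|z|)}.\tag{7}$$

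For the second bound, use $r'(z)\ge r'(0)$ when $z\ge0$ and log-concavity when $z<0$. Define

$$\Psi(z,u)=\int_0^u\Big(1-\frac{r(z)}{r(z+w)}\Big)\,dw .$$

**Lemma 7.** *The function $\Psi$ is nonnegative and nonincreasing in $z$. For $M\ge1$ and $|z|\le M$,*

$$\Psi(z,u)\ge\frac{\min\{u^2,M^{-2}\}}{24M}.\tag{8}$$

*For all real $a,a^\circ$,*

$$r(a)(a-a^\circ)-\tfrac12r(a)\Psi(a^\circ,a-a^\circ)\ge\log\frac{\bar\Phi(a^\circ)}{\bar\Phi(a)}.\tag{9}$$

*Proof.* The integrand defining $\Psi$ has the sign of $w$. By log-concavity, its absolute value is nonincreasing in $z$. This proves the first assertion.

For $|z|\le M$ and $|w|\le1/M$, (7) gives $|\log r(z+w)-\log r(z)|\ge|w|/(6M)$. Since $|1-e^s|\ge\frac12\min\{|s|,1\}$, the integrand has absolute value at least $|w|/(12M)$. Integration gives (8).

The right side of (9) is $\int_{a^\circ}^ar$. So (9) is equivalent to

$$\frac{r(a)}2\int_{a^\circ}^a\Big(1-\frac{r(a^\circ)}{r(w)}\Big)dw\le\int_{a^\circ}^a\big(r(a)-r(w)\big)\,dw.$$

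If $a\ge a^\circ$, the left side is at most $\frac12(a-a^\circ)(r(a)-r(a^\circ))$. By convexity of $r$, the right side is at least this quantity.

If $a<a^\circ$, log-concavity gives $r(a)r(a^\circ)/r(w)\le r(a+a^\circ-w)$ on $[a,a^\circ]$. The left side is therefore at most $\frac12\int_a^{a^\circ}(r(w)-r(a))\,dw$. This is half of the right side, which is nonnegative. ∎

### A.3 Proof of Theorem 2

Suppress $y$. Write $a,h,S,q$ for the objects associated with $\theta$, and $a^\circ,h^\circ,S^\circ,q^\circ$ for those associated with $\theta^\circ$. Both maps are locally bi-Lipschitz. On the interval $I=S^\circ(\mathbb R)$ define

$$T=S\circ(S^\circ)^{-1},\qquad u(z)=T(z)-z .$$

Then $T(a^\circ)=a$. At $z=S^\circ(x)$ we have $T'(z)=g(h(x))/g(h^\circ(x))$ almost everywhere, and $\sigma=\operatorname{sign}(z-a^\circ)$. This substitution turns $q^\circ(x)\,dx$ into $\varphi(z)\,dz$ on $I$. Let $Z$ be standard normal with law $\nu$, and set

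$$\beta(z)=\frac{r(\sigma a)}{2r(\sigma T(z))}\in\big(0,\tfrac12\big].$$

**Step 1: a pointwise inequality.** Let $x>0$. By (2),

$$W=r(a)(a-a^\circ)+\frac{r(a)}2\int_0^xg'(h)(h-h^\circ)\,dt-\beta\,(\log g)'(h)(h-h^\circ).$$

Convexity of $g$ and concavity of $\log g$ give

$$W\ge r(a)(a-a^\circ)+\frac{r(a)}2\int_{a^\circ}^zu'(w)\,dw-\beta(z)\log T'(z).\tag{10}$$

Split the integrand as

$$\frac{r(a)}2u'(w)=\beta(w)r(w)\big(T'(w)-1\big)+\frac{r(a)}2\Big(1-\frac{r(w)}{r(T(w))}\Big)u'(w).\tag{11}$$

For the first term, note that $s^\beta\le1+2\beta(\sqrt s-1)$ because $2\beta\le1$. Equivalently,

$$\beta(s-1)\ge s^\beta-1+\beta(\sqrt s-1)^2 .$$

The second term of (11) is at least $\frac12r(a)\frac d{dw}\Psi(w,u(w))$, because $\partial_z\Psi\le0$. Insert these two bounds in (10), and use (9) for the boundary term at $a^\circ$. The result is

$$W\ge-\log\Lambda(z)+Q_1(z)+Q_2(z),\tag{12}$$

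where, for now with $\sigma=1$,

$$\Lambda(z)=\frac{\bar\Phi(\sigma a)}{\bar\Phi(\sigma a^\circ)}\,T'(z)^{\beta(z)}\exp\Big(-\sigma\int_{a^\circ}^z\big(T'(w)^{\beta(w)}-1\big)r(\sigma w)\,dw\Big),$$

$$Q_1(z)=\tfrac12r(\sigma a)\Psi(\sigma z,\sigma u(z)),\qquad Q_2(z)=\sigma\int_{a^\circ}^z\beta(w)r(\sigma w)\big(\sqrt{T'(w)}-1\big)^2dw .$$

The same argument for the reflected maps $-S(-x)$ and $-S^\circ(-x)$ gives (12) with $\sigma=-1$. Both $Q_1$ and $Q_2$ are nonnegative. Put $Q=Q_1+Q_2$ on $I$. Outside $I$, put $Q=\infty$ and $\Lambda=0$.

**Step 2: $\Lambda$ is a likelihood ratio.** For $z>a^\circ$ we have $\varphi(z)=\bar\Phi(a^\circ)r(z)\exp(-\int_{a^\circ}^zr)$. With $\lambda=(T')^\beta r$, it follows that on $I\cap(a^\circ,\infty)$,

$$\Lambda(z)\varphi(z)=\bar\Phi(a)\,\lambda(z)\exp\Big(-\int_{a^\circ}^z\lambda\Big).$$

Hence $\mathbb E[\Lambda(Z);Z>a^\circ]\le\bar\Phi(a)$. By reflection, $\mathbb E[\Lambda(Z);Z<a^\circ]\le\Phi(a)$. Thus $\mathbb E\Lambda\le1$, and (12) gives $\int e^{-W}q^\circ\le1$. It also gives

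$$1-\Delta\le\mathbb E\big[\sqrt\Lambda\,e^{-Q/2}\big]\le1.\tag{13}$$

We apply the Cauchy–Schwarz inequality to (13) in two ways. First, $\mathbb Ee^{-Q}\ge(1-\Delta)^2\ge1-2\Delta$. Since $1-e^{-Q}\ge\frac12\min\{1,Q\}$,

$$\mathbb E\min\{1,Q(Z)\}\le4\Delta.\tag{14}$$

Second, dropping $Q$ and treating the two sides separately gives $1-\Delta\le\sum_\pm\sqrt{\Phi(\pm a)\Phi(\pm a^\circ)}$. That is,

$$\sum_\pm\Big(\sqrt{\Phi(\pm a)}-\sqrt{\Phi(\pm a^\circ)}\Big)^2\le2\Delta .$$

Inequality (4) is trivial if $\Delta>\alpha^\circ/8$, so assume otherwise. Then $\Phi(\pm a)\ge\alpha^\circ/4$, and therefore

$$r(\pm a)\ge\varphi(a)=r(|a|)\bar\Phi(|a|)\ge\alpha^\circ/6.\tag{15}$$

**Step 3: a set on which the maps are close.** Let $\epsilon=M^3\Delta/\alpha^\circ+e^{-M^2/2}$, and define

$$J=\{z\in I:Q_2(z)\le1\},\qquad\Omega=\{z\in J:|z|\le M,\ |u(z)|\le1/M\}.$$

The set $J$ is an interval containing $a^\circ$, and $\nu(J^c)\le4\Delta$ by (14). Combining (8), (14) and (15) gives

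$$\mathbb E\big[\min\{u(Z)^2,M^{-2}\};\ Z\in I,\ |Z|\le M\big]\le CM\Delta/\alpha^\circ.\tag{16}$$

Markov's inequality and the Gaussian tail bound now give $\nu(\Omega^c)\le C\epsilon$.

For every real $z$, the quantity $\min\{1,Q(z)\}$ is at least the integral of $\beta(w)r(\sigma w)(\sqrt{T'(w)}-1)^2$ over the part of $J$ between $a^\circ$ and $z$. Indeed, this integral equals $Q_2(z)$ if $z\in J$, and it is always at most one. Take expectations and use $r(\sigma w)\bar\Phi(\sigma w)=\varphi(w)$ to obtain

$$\int_J\beta\,(\sqrt{T'}-1)^2\,d\nu\le4\Delta .$$

On $\Omega$ we have $\beta\ge c\alpha^\circ/M$ by (7) and (15). Hence

$$\int_\Omega(\sqrt{T'}-1)^2\,d\nu\le CM\Delta/\alpha^\circ.\tag{17}$$

**Step 4: the Hellinger distance.** In the variable $z$ we have $q/q^\circ=T'e^{-zu-u^2/2}$. On $\Omega$ the exponent has absolute value at most $2M|u|\le2$. Thus (16) and (17) give

$$\int_\Omega\big(\sqrt{q/q^\circ}-1\big)^2d\nu\le C\int_\Omega\big[(\sqrt{T'}-1)^2+M^2u^2\big]\,d\nu\le C\epsilon .$$

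It remains to show that $\nu(T(\Omega))$, the $q$-mass of this set, is close to one. Suppose that both points $s\pm1/M$ lie in $\Omega$. Then $T(s-1/M)\le s\le T(s+1/M)$, so $s=T(z)$ for some $z$ between these points. This $z$ lies in the interval $J\cap[-M,M]$, and $|u(z)|=|s-z|\le1/M$. Hence $s\in T(\Omega)$. We have shown that

$$T(\Omega)^c\subset(\Omega^c+1/M)\cup(\Omega^c-1/M).$$

For $|z|\le M$ we have $\varphi(z\pm1/M)\le e\,\varphi(z)$. Therefore

$$\nu(T(\Omega)^c)\le2e\,\nu(\Omega^c)+4\bar\Phi(M-1/M)\le C\epsilon .$$

Finally,

$$2H_y^2(q^\circ,q)\le\int_\Omega\big(\sqrt{q/q^\circ}-1\big)^2d\nu+\nu(\Omega^c)+\nu(T(\Omega)^c)\le C\epsilon .\qquad∎$$

### A.4 Proof of Theorem 3

The following lemma is a special case of the theory in [2]. We include its short proof.

**Lemma 8.** *Apply steps 3 and 4 of Algorithm 1 to $N$ fixed candidates and $n'$ observations. Let $H_j=H(\pi,q_j)$. With probability at least $1-\delta$, the selected index $\hat\jmath$ satisfies*

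$$H_{\hat\jmath}^2\le48\min_jH_j^2+C\log(2N/\delta)/n'.$$

*Proof.* Let $e,e_j,e_l$ be the square roots of $\pi,q_j,q_l$, completed by atoms to unit vectors in $L^2$. Put $\bar e=(e_j+e_l)/2$ and $t=(e_l-e_j)/(e_l+e_j)$, with $0/0=0$. Then $|t|\le1$, $2t\bar e=e_l-e_j$ and $\int t\bar e^2=0$. Also $\|e-\bar e\|^2\le\frac12(H_j+H_l)^2$. Expanding $e=\bar e+(e-\bar e)$ gives

$$\int te^2=H_j^2-H_l^2+\int t(e-\bar e)^2\le\tfrac52H_j^2-\tfrac14H_l^2,$$

$$\int t^2e^2\le\tfrac12\|e_l-e_j\|^2+2\|e-\bar e\|^2\le4(H_j^2+H_l^2).$$

Let $\xi=C\log(2N/\delta)/n'$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ we have $U_{jl}\le3H_j^2-\frac18H_l^2+\xi$ for all $j,l$. If $j_*$ minimizes $H_j$, then

$$\tfrac18H_{\hat\jmath}^2-3H_{j_*}^2-\xi\le-U_{j_*\hat\jmath}=U_{\hat\jmath j_*}\le\max_lU_{j_*l}\le3H_{j_*}^2+\xi .\qquad∎$$

We now prove the theorem. Since $K\le CmL$, the operation count is immediate, and (5) is trivial if $b=0$. It is also trivial if $\chi^2=\infty$. Otherwise, fix $\theta^\circ$ with $\|\theta^\circ\|\le R$ and

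$$\chi_\circ^2:=\mathbb E[\pi/q_{\theta^\circ}]-1\le\chi^2+1/n .$$

Let $\bar\Delta(\theta)$ be the average over $Y$ of the quantity $\Delta$ in Theorem 2.

**Inaccurate points give valid cuts.** By the Cauchy–Schwarz inequality,

$$\mathbb E_\pi\,e^{-\langle v_\theta,\theta-\theta^\circ\rangle/4}\le\sqrt{(1+\chi_\circ^2)(1-\bar\Delta(\theta))}\le e^{-(\bar\Delta(\theta)-\chi_\circ^2)/2}.$$

Set $\Delta_0=\chi_\circ^2+\frac2b\log(4K/\delta)$. The batch used in round $t$ is independent of $\theta_t$. For a candidate with $\bar\Delta(\theta_t)>\Delta_0$, Markov's inequality therefore gives

$$\mathbb P\big(\langle w_t,\theta_t-\theta^\circ\rangle\le1\mid\theta_t\big)\le e^{1/4}\frac\delta{4K}\le\frac\delta{3K},$$

where $w_t$ is the batch sum. With probability at least $1-\delta/3$, this failure occurs in no round.

With probability at least $1-\delta/3$, every observation also has $B\le3nR/\delta$. In that case (3) bounds every batch sum in norm by $3nR\,(3nR/\delta)^2\le1/\rho$. We work on the intersection of these two events.

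**Some candidate is accurate.** Suppose that every recorded candidate has $\bar\Delta(\theta_t)>\Delta_0$. Then every $\theta$ with $\|\theta-\theta^\circ\|\le\rho$ satisfies

$$\langle w_t,\theta-\theta_t\rangle\le\rho\|w_t\|-1\le0$$

in the corresponding rounds. It also satisfies the cuts $w_t=\theta_t$, because $\|\theta\|\le2R<\|\theta_t\|$. A ball of radius $\rho$ thus survives all cuts, which contradicts Vaidya's guarantee. Since $b\ge n/(4K)$, some candidate has

$$\bar\Delta(\theta_t)\le\Delta_0\le\chi^2+CmL^2/n.$$

Average (4) over $Y$ with $M=\sqrt{2L}$. This gives

$$H^2(q_{\theta^\circ},q_{\theta_t})\le\mathbb P\big(\alpha^\circ(Y)<\alpha/4\big)+CL^{3/2}\Delta_0/\alpha+C/n .$$

**Return to the target.** Jensen's inequality gives $H^2(\pi,q_{\theta^\circ})\le1-(1+\chi_\circ^2)^{-1/2}\le\chi_\circ^2/2$.

If $\alpha(y)\ge\alpha$ and $\alpha^\circ(y)<\alpha/4$, then one half-line has mass at least $\alpha$ under $\pi$ and less than $\alpha/4$ under $q_{\theta^\circ}$. This forces $2H_y^2(\pi,q_{\theta^\circ})\ge\alpha/4$. Hence

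$$\mathbb P\big(\alpha^\circ(Y)<\alpha/4\big)\le\mathbb P\big(\alpha(Y)<\alpha\big)+4\chi_\circ^2/\alpha .$$

By the triangle inequality, $q_{\theta_t}$ satisfies (5) for every $\alpha$. Lemma 8, with $N\le K+1$, $n'\ge n/2$ and failure probability $\delta/3$, transfers the bound to $q_{\widehat\theta}$. ∎

### A.5 Proof of Corollary 4

Let $\Sigma$ be the sum of the $d$ squared conditional Hellinger errors. By Theorem 3 and a union bound, it suffices to show that the joint error is at most $10\Sigma$. Chain rules of this form go back to Jayram [11]. Here is a direct proof.

Let $\boldsymbol X\sim\pi$, $M_0=1$ and $M_k=\prod_{j\le k}\sqrt{q_{\widehat\theta_j}/\pi_j}$, where the $j$-th conditional densities are evaluated at $(X_j|\boldsymbol X_{<j})$. Then $M_k^2$ is a supermartingale, and

$$\mathbb E[M_k\mid\boldsymbol X_{<k}]=M_{k-1}\big(1-H^2_{\boldsymbol X_{<k}}(\pi_k,q_{\widehat\theta_k})\big).$$

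Stop the process when it first exceeds $2$, or at time $d$, and call the stopped value $\widetilde M$. Telescoping gives $1-\mathbb E\widetilde M\le2\Sigma$. Since $\mathbb E\widetilde M^2\le1$, it follows that $\mathbb E(\widetilde M-1)^2\le4\Sigma$. Using $s\le2(s-1)^2$ for $s\ge2$, we conclude that

$$\int\sqrt{\pi\cdot\widehat S^\sharp\eta}=\mathbb EM_d\ge\mathbb E\widetilde M-\mathbb E[\widetilde M;\widetilde M>2]\ge1-10\Sigma .\qquad∎$$

### A.6 Proof of Theorem 5

Take $\theta^\circ=\theta^*$, so that $\alpha^\circ(y)=\alpha(y)>0$. Since $W\ge2(1-e^{-W/2})$, Theorem 2 gives

$$\langle\mathbb Ev_\theta,\theta-\theta^*\rangle\ge2\bar\Delta(\theta)\ge0,\qquad H^2(\pi,q_\theta)\le\mathbb P\big(\alpha(Y)<\alpha\big)+C\Big(\frac{M^3\bar\Delta(\theta)}\alpha+e^{-M^2/2}\Big).\tag{18}$$

(i) Let $D_i=\|\theta_i-\theta^*\|^2$. By (3) and (18), there is a finite $C'$ such that

$$\mathbb E[D_{i+1}\mid\theta_1,\dots,\theta_i]\le(1+C'\gamma_i^2)D_i+C'\gamma_i^2-4\gamma_i\bar\Delta(\theta_i).$$

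By the Robbins–Siegmund theorem [18], almost surely $D_i$ converges and $\sum\gamma_i\bar\Delta(\theta_i)<\infty$. Along some subsequence, therefore, $\bar\Delta(\theta_i)\to0$ and $\theta_i\to\theta_\infty$. Since $\alpha$ and $M$ are arbitrary in (18), $H(\pi,q_{\theta_i})\to0$ along it. Fatou's lemma gives $q_{\theta_\infty}=\pi$, so $\theta_\infty=\theta^*$. Hence $D_i\to0$.

(ii) Projection does not increase the distance to $\theta^*$. With the constant step $\gamma$, expanding $D_{i+1}$ and summing gives

$$\sum_{i\le n}\mathbb E\langle v_{\theta_i}(Y_i,X_i),\theta_i-\theta^*\rangle\le\frac{R^2}{2\gamma}+\frac{n\gamma G^2}2=RG\sqrt n .$$

Now apply (18) with $M=\sqrt{2\log n}$. ∎

### A.7 Proof of Theorem 6

Let $\ell\to\infty$, and let $D\ge3$ be a constant integer chosen below. Set $\alpha=\ell^{-D}$ and $\varepsilon=\ell^{-10}$. In case (a), let $N$ be a power of two in $[\ell^D,2\ell^D]$. In case (b), let $N=1$.

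Define $A$ by $\Phi(-A-1)=\alpha$. Then $A=O(\sqrt{\log\ell})$, and by (7),

$$\Phi(1-A)=\alpha\exp\Big(\int_{A-1}^{A+1}r\Big)=\alpha\,\ell^{o(1)}.$$

**The instances.** Let $Y$ be standard normal in dimension $\ell+\log_2N$. Its signs encode a uniform vector $U\in\{0,1\}^\ell$ and a uniform block index $j\in\{1,\dots,N\}$. Given secrets $s_1,\dots,s_N\in\{0,1\}^\ell$, let $t=\langle s_j,U\rangle\in\{0,\dots,\ell\}$. With $w=4\ell^{-3}$, set

$$a(y)=-A-\frac{t^2}{\ell^2},\qquad h(y,x)=\begin{cases}\ell\,(t-2i+1),&x\in[(i-1)w,iw),\quad1\le i\le\ell,\\ g^{-1}(1),&x\notin[0,\ell w).\end{cases}$$

These maps share a basis that does not depend on the secrets. Let $\rho_i(x)=\int_0^x\mathbf 1_{[(i-1)w,iw)}$. For each block, multiply its indicator by each of $1$, $U_iU_{i'}$ (for $i\le i'$), $\rho_i(x)$ and $U_{i'}\rho_i(x)$. Add the single function $x-\sum_i\rho_i(x)$.

For large $\ell$ we have $N\ell\le m\le2N\ell^2$, and all coefficients are at most $2\ell^2$ in absolute value. Each map has slope one outside $[0,\ell w)$, so it is onto $\mathbb R$ and $\mathbb E|X|=O(A)$. Since $B\le C\ell(1+|x|)$, we may take $R=N\ell^4$. Finally, $a(y)\in[-A-1,-A]$, so $\alpha(y)\ge\alpha$.

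There are $2^{N\ell}\le2^m$ instances. Lemma 8, applied to all of them, proves the last assertion of the theorem.

**The integral computes a parity.** Write $\bar t=t\bmod2$. For integers $z$ we have

$$g(\ell z)=\ell z_++\mathbf 1_{\{z=0\}}\log2+O(e^{-\ell}).$$

Also $4\sum_{i=1}^\ell(t-2i+1)_+=t^2-\bar t$. Therefore, for $x\ge\ell w$,

$$S(y,x)=x-x_0-\mu\bar t+O(e^{-\ell}),\qquad x_0=A+\ell w,\quad\mu=\ell^{-2}-w\log2\sim\ell^{-2},$$

where the error does not depend on $x$. The region $x<\ell w$ has probability at most $\Phi(1-A)$. Thus $\pi(\cdot|y)$ is within total variation $\zeta=\alpha\,\ell^{o(1)}$ of $\mathcal N(x_0+\mu\bar t,1)$, uniformly in $y$.

**From noisy parities to Gaussians.** We use a mixture construction of the kind found in [4, 15]. For $e\in\{0,1\}$, let $\phi_e$ be the density of $\mathcal N(\mu e,1)$ conditioned on $|x-\mu/2|\le\ell$. The conditioning costs at most $e^{-\ell}$ in total variation, and $|\log(\phi_1/\phi_0)|\le1/\ell$. For large $\ell$, therefore,

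$$\kappa_e=\frac{(1-\tau)\phi_e-\tau\phi_{1-e}}{1-2\tau}$$

is a probability density that can be sampled by rejection. It satisfies $(1-\tau)\kappa_e+\tau\kappa_{1-e}=\phi_e$. So if $e$ is an LPN label for the parity $\bar t$, a draw from $\kappa_e$ has density $\phi_{\bar t}$.

**The reduction.** Suppose that an efficient learner satisfies (a) or (b). Assign the unknown LPN secret to a uniformly random block $j_0$, and draw the other secrets uniformly. To generate an observation, first draw its block.

- If the block is not $j_0$, sample from the known conditional law.
- If it is $j_0$, take an LPN example $(U,e)$, draw $Y$ with the prescribed signs, and let $X-x_0$ be a draw from $\kappa_e$.

Real numbers are generated to polynomially many bits, at an exponentially small cost in total variation. The $n$ observations are then within total variation $(n/N)(\zeta+e^{-\ell})+o(1)$ of a genuine sample. The first term is at most

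$$\ell^{\,2+10p-2D\gamma+o(1)}\quad\text{in case (a)},\qquad\ell^{\,16p-D\gamma+o(1)}\quad\text{in case (b)}.$$

Choose $D$ so that both tend to zero.

For a genuine sample, $j_0$ is independent of the secrets and of the learner's output $\widehat q$. By Markov's inequality, with probability at least $\frac23-\frac1{100}$ the average of $H_Y^2(\pi,\widehat q)$ over block $j_0$ is at most $100\varepsilon$. In that event, $\widehat q(\cdot|y)$ is within total variation $\mu/20$ of $\pi(\cdot|y)$ for all but a fraction $O(\varepsilon/\mu^2)=O(\ell^{-6})$ of that block.

For such $y$, the probability that $\widehat q(\cdot|y)$ assigns to $\{x>x_0+\mu/2\}$ is within $\mu/20+\zeta\le\mu/10$ of $\Phi(\mu(\bar t-\frac12))$. The latter differs from $\frac12$ by at least $\mu/6$, with a sign determined by $\bar t$. Hence $\ell^5$ calls to the sampler determine $\bar t$, except with exponentially small probability.

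Do this at $2\ell$ fresh points of block $j_0$. With probability $1-o(1)$, all the parities are correct and the vectors $U$ span $\mathbb F_2^\ell$. Gaussian elimination then returns the secret. The procedure runs in time $\operatorname{poly}(\ell)$ and succeeds with probability at least $0.65-o(1)$, which contradicts LPN. ∎
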